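# A Trichotomy for Total-Reward Value Iteration in Robust MDPs with Semialgebraic Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration is the standard method for undiscounted robust Markov decision processes (RMDPs). We determine how its worst-case speed depends on the uncertainty sets. Fix a finite family of compact convex semialgebraic sets that includes a fair coin. Consider all $n$-state RMDPs built from it that have finite total reward values and nonzero rewards in a fixed range. The worst-case number of iterations for precision $\varepsilon$ is
$$2^{\Theta(n)}\log(1/\varepsilon),\qquad 2^{\Theta(n)}\varepsilon^{-\kappa},\qquad\text{or}\qquad (1/\varepsilon)^{2^{\Theta(n)}},$$
where $\kappa$ depends only on the family. Two geometric conditions on the individual sets decide which case holds. We also characterize the first two upper bounds without semialgebraicity.

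The first case contains polytopes, constant-support sets, $L^p$-balls, and $f$-divergence balls on the nominal support, at every radius. In contrast, one particular Hellinger ball forces doubly exponentially many iterations, and one particular Jensen–Shannon ball forces a tower of exponentials. For long-run average reward and semialgebraic families, we prove a dichotomy between $2^{\Theta(n)}\varepsilon^{-\Theta(1)}$ and $(1/\varepsilon)^{2^{\Theta(n)}}$.

## 1 Introduction

**Robust Markov decision processes.** In an RMDP, an agent chooses an action and an adversarial environment picks the successor distribution from an *uncertainty set* (Iyengar 2005; Nilim and El Ghaoui 2005). Meggendorfer, Weininger, and Wienhöft (2025) solve RMDPs with total reward (TR) and long-run average reward (LRA) objectives by value iteration (VI). Their updates work directly on the uncertainty sets, so each iteration is cheap. The remaining cost is the number of iterations.

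**Which Uncertainty Sets Are Benign?** Their analysis needs one of two incomparable assumptions: the sets are polytopes, or all distributions in a set have the same support. They show that a parabola can leave the environment without an optimal policy, and they ask what happens without constant support. The question matters because Euclidean and Kullback–Leibler balls typically violate both assumptions once they reach the boundary of the simplex. We identify the property that the two assumptions share, prove that it is necessary for fast convergence, and determine what happens when it fails.

**A Trichotomy.** We fix a finite family $\Gamma$ of compact convex sets, including a fair coin, and let the RMDP built from them vary. Two properties of a set turn out to matter.

- It is *scalable* if every rare event can be given a fixed minimum probability without changing the distribution conditional on that event.
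- It is *proportional* if, whenever one outcome cannot be had without risking another, the risk is at least a fixed multiple of the chance of the outcome.

Scalable sets are proportional. For semialgebraic $\Gamma$, finite values, and nonzero rewards in a fixed range, Theorem 1 gives the following classification.

| The sets in $\Gamma$ are | Worst-case iterations for TR |
|---|---|
| all scalable | $2^{\Theta(n)}\log(1/\varepsilon)$ |
| all proportional, not all scalable | $2^{\Theta(n)}\varepsilon^{-\kappa}$ |
| not all proportional | $(1/\varepsilon)^{2^{\Theta(n)}}$ |

No intermediate behaviour, such as $(1/\varepsilon)^{\Theta(n)}$, occurs. The two slow cases need a minimizing agent. Theorem 2 characterizes the first two upper bounds for arbitrary compact convex sets. Theorem 3 shows that, for semialgebraic $\Gamma$, proportionality also separates singly from doubly exponential behaviour for LRA.

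**Common Uncertainty Sets.** Polytopes and constant-support sets are scalable. So are all $L^p$-balls and all $f$-divergence balls on the nominal support, whatever the radius (Theorem 4). For these sets and finite TR values, VI converges geometrically, and its error is at most $2^{O(n)}$ times the change between two iterates. Divergence balls that admit new successors can behave very differently. At a critical radius, a Hellinger ball on three points needs doubly exponentially many iterations, and a Jensen–Shannon ball needs a tower of height $n-1$ (Theorem 5).

**Technical Contribution.** The upper bounds come from repairing a vector that almost satisfies the Bellman inequality into a nearby one that satisfies it exactly. Under proportionality, a play leaves maximal end components only $2^{O(n)}$ times in expectation, although it may stay in them arbitrarily long. Local errors are then paid once per exit, so they add up. Without proportionality, we build a chain in which they compose instead.

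**Summary.** The worst-case speed of robust VI can be read off the individual uncertainty sets. Our bounds concern the iterates of VI, which are also the finite-horizon values. They are not lower bounds for all algorithms.

**Related Work.** Exponential iteration bounds are classical for finite MDPs and turn-based games (Chatterjee and Henzinger 2008; Haddad and Monmege 2018). Grand-Clément, Petrik, and Vieille (2023) prove convergence of VI for LRA with definable sets. Heck et al. (2026) give a terminating, sound algorithm for maximizing TR with compact sets. Wang and Atia (2026, Prop. G.3) use a sequence of three-state examples to show that their LRA algorithm has no single polynomial rate over all semialgebraic sets. We are not aware of an earlier classification of uncertainty sets by iteration complexity.

For concurrent games, Hansen, Ibsen-Jensen, and Miltersen (2014) prove doubly exponential lower bounds on VI using the Purgatory games of Hansen, Koucký, and Miltersen (2009). Lemma 6 adapts that construction to every non-proportional set. Failure of proportionality is the counterpart of the gap between limit-sure and almost-sure escape (de Alfaro, Henzinger, and Kupferman 2007). Asadi et al. (2026) approximate finite concurrent games in polynomial time by a different method.

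## 2 Preliminaries

We write $\Delta(Z)$ for the distributions on a finite set $Z$. For $p\in\Delta(Z)$, we write $p(I)$ for the probability of $I$, $p(\cdot\mid I)$ for the conditional distribution, and $p\cdot x$ for the expectation of $x$. Vectors are compared componentwise, and $\|\cdot\|$ is the maximum norm.

**Robust MDP.** A *shape* is a nonempty compact convex set of distributions on finitely many coordinates. Throughout, $\Gamma$ is a finite family of shapes that contains the fair coin $\{(\frac12,\frac12)\}$, and $d$ is the largest number of coordinates.

An *RMDP over $\Gamma$* has a finite state set $S$, finite nonempty action sets, rewards $r(s,a)$, and uncertainty sets $\mathcal P(s,a)\subseteq\Delta(S)$. Each $\mathcal P(s,a)$ is the image of a shape in $\Gamma$ under a map from its coordinates to $S$. Several coordinates may lead to the same state, so the coin also provides deterministic transitions. In each step the agent chooses $a$, and the environment chooses $p\in\mathcal P(s,a)$. Every RMDP with compact convex $(s,a)$-rectangular uncertainty is an RMDP over some $\Gamma$.

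**Value Iteration.** For a minimizing agent, the Bellman operator is
$$Tx(s)=\min_a\Big(r(s,a)+\max_{p\in\mathcal P(s,a)}p\cdot x\Big).$$
For a maximizing agent, exchange $\min$ and $\max$. The operator is monotone, commutes with adding constants, and is nonexpansive. VI computes the $k$-step values $L_k=T^k0$. The *residual* at step $k$ is $\|L_{k+1}-L_k\|$, and it is nonincreasing in $k$.

**Objectives.** For TR, we fix $R\ge2$, take rewards in $\{0\}\cup[1,R]$, and assume that the value $V$ is finite. Some lower bound on nonzero rewards is needed, because a cheap self-loop can delay VI arbitrarily even in an MDP.

We have $L_k\le V$. If $x\ge0$ and $Tx\le x$, the minimizing side secures $V\le x$ by playing greedily for $x$. Hence $L_k$ increases to $V$, and $V$ is a fixed point and the least such $x$.

For LRA, rewards lie in $[0,1]$, and $g$ denotes the value. The normalized discounted values converge to $g$ (Grand-Clément, Petrik, and Vieille 2023, Secs. 3.2 and 4.2). By the Tauberian theorem of Ziliotto (2016), the finite-horizon averages have the same limit. We use only the resulting identity $g=\lim_kL_k/k$.

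**Problem Statement.** Let $N_{\rm TR}(n,\varepsilon)$ be the least $k_0$ such that $\|V-L_k\|\le\varepsilon$ for all $k\ge k_0$ and all RMDPs over $\Gamma$ with at most $n$ states, in either optimization direction. Define $N_{\rm LRA}(n,\varepsilon)$ in the same way, using $\|g-L_k/k\|$. The number of actions is unrestricted. Asymptotic bounds are claimed for all $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. These thresholds and all hidden constants are independent of $n$, $\varepsilon$, and the RMDP.

**End Components.** A *chain* is an RMDP with one action per state and a maximizing environment. For $C\subseteq S$, let $\mathcal P_C(s)=\mathcal P(s)\cap\Delta(C)$. A nonempty $C$ is an *end component* (EC) if $\mathcal P_C(s)\ne\emptyset$ for all $s\in C$, and the transitions possible under these sets make $C$ strongly connected. Maximal ECs (MECs) are disjoint.

**Constants.** Fix $c\in(0,\frac12]$ such that every uncertainty set $\mathcal P$ over $\Gamma$ satisfies:

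- **(C1)** For $J\subseteq I\subseteq S$, the infimum of $p(J)/p(I)$ over $p\in\mathcal P$ with $p(I)>0$ is either $0$ or at least $c$.
- **(C2)** If $\mathcal P\cap\Delta(C)$ is nonempty, one of its members gives probability at least $c$ to every state that any of its members can reach.

Such a $c$ exists because there are finitely many shapes and sets of coordinates, and the shapes are convex. Put $K=(2/c)^n$.

**Semialgebraic Families.** We call $\Gamma$ *semialgebraic* if its shapes are finite Boolean combinations of polynomial inequalities. We use two standard facts (Bochnak, Coste, and Roy 1998). Functions defined from such sets by first-order formulas are semialgebraic. A nonnegative semialgebraic function that tends to $0$ at $0$ either vanishes near $0$ or is $\Theta(t^\beta)$ for some rational $\beta>0$.

## 3 Connection between Geometry and Convergence

Suppose the environment can wait in some region for free. It then cares where it lands on leaving, but not how long leaving takes. VI sees only finitely many steps, so it is slow if good exits are necessarily rare. The following two properties limit this effect.

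**Definition 1 (Scalable and Proportional).** A shape $U$ is *scalable* if there is $\eta>0$ with the following property. For every set $I$ of coordinates and every $p\in U$ with $p(I)>0$, some $p'\in U$ satisfies
$$p'(I)\ge\eta\qquad\text{and}\qquad p'(\cdot\mid I)=p(\cdot\mid I).$$
It is *proportional* if the following holds for all disjoint sets $B,J$ of coordinates. If $p(J)=0$ implies $p(B)=0$ on $U$, then there is $c'>0$ with $p(J)\ge c'p(B)$ on $U$. A family has one of these properties if all its shapes do.

**Example 1.** Let $U$ be the convex hull of the points $(1-t-t^2,t,t^2)$ for $0\le t\le\frac12$. This is the parabola of Meggendorfer, Weininger, and Wienhöft (2025, Ex. 1). The second outcome always comes with a risk of the third, but the ratio of risk to chance tends to $0$. So $U$ is not proportional.

**Definition 2 (Exit Modulus).** For $U\in\Gamma$, a set $I$ of coordinates, and $\eta\in(0,1]$, let
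$$E_\eta=\{p(\cdot\mid I):p\in U,\ p(I)\ge\eta\},\qquad E=\bigcup_{\eta>0}E_\eta.$$
With the convention $\max\emptyset=0$, define
$$\varphi(\eta)=\max_{U,I:\,E\neq\emptyset}\ \max_{w\in[0,1]^I}\Big(\sup_{\mu\in E}\mu\cdot w-\max_{\mu\in E_\eta}\mu\cdot w\Big),\qquad \psi(\theta)=\inf_{0<\eta\le1}\Big(\frac\theta\eta+\varphi(\eta)\Big).$$

Thus $\varphi(\eta)\in[0,1]$ is the most the environment can lose by having to exit with probability at least $\eta$.

**Lemma 1.** The functions $\varphi$ and $\psi$ are nondecreasing and tend to $0$ at $0$. Moreover, $\theta\le\psi(\theta)$, and $\psi(a\theta)\le a\psi(\theta)$ for $a\ge1$. The family $\Gamma$ is scalable if and only if $\varphi(\eta)=0$ for some $\eta>0$. In that case it is proportional.

*Proof.* As $\eta\to0$, the support functions of $E_\eta$ increase to that of $E$. By Dini's theorem the convergence is uniform on $[0,1]^I$. This gives the claims about $\varphi$, and those about $\psi$ follow from its definition.

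Each $E_\eta$ is a compact convex set of distributions. By separation, $\varphi(\eta)=0$ is therefore equivalent to $E=E_\eta$ for all $U$ and $I$.

Finally, let $U$ be scalable, suppose $p(J)=0$ implies $p(B)=0$, and take $I=B\cup J$. Then $\mu(J)$ is positive on the compact set $E$, so it is bounded away from $0$. ∎

**Theorem 1 (Trichotomy for TR – Proof in Secs. 4 and 5).** Let $\Gamma$ be semialgebraic.

1. If $\Gamma$ is scalable, then $N_{\rm TR}(n,\varepsilon)=2^{\Theta(n)}\log(1/\varepsilon)$.
2. If $\Gamma$ is proportional but not scalable, then $\varphi(\eta)=\Theta(\eta^{1/\kappa})$ for some rational $\kappa>0$, and $N_{\rm TR}(n,\varepsilon)=2^{\Theta(n)}\varepsilon^{-\kappa}$.
3. If $\Gamma$ is not proportional, then $N_{\rm TR}(n,\varepsilon)=(1/\varepsilon)^{2^{\Theta(n)}}$.

All three lower bounds hold already for chains.

Both properties are first-order, so the case is decidable for shapes given with rational coefficients.

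**Theorem 2 (Arbitrary Shapes – Proof in Secs. 4 and 5).** Let $\Gamma$ be any family as in Section 2, and fix $\kappa>0$.

1. $N_{\rm TR}(n,\varepsilon)\le2^{O(n)}\log(1/\varepsilon)$ if and only if $\Gamma$ is scalable.
2. $N_{\rm TR}(n,\varepsilon)\le2^{O(n)}\varepsilon^{-\kappa}$ if and only if $\Gamma$ is proportional and $\varphi(\eta)=O(\eta^{1/\kappa})$.

**Theorem 3 (Dichotomy for LRA – Proof in App. C).** Let $\Gamma$ be semialgebraic. If it is proportional, then $N_{\rm LRA}(n,\varepsilon)=2^{\Theta(n)}\varepsilon^{-\Theta(1)}$. Otherwise, $N_{\rm LRA}(n,\varepsilon)=(1/\varepsilon)^{2^{\Theta(n)}}$.

## 4 From Residuals to Errors

We show that a small residual implies a small error. VI must then make progress as long as its error is large. All RMDPs below are over $\Gamma$ and have at most $n$ states.

**Lemma 2 (Size of Finite Values – Proof in App. B).** If the TR value is finite, then $V\le RK$.

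**Lemma 3 (Repair).** Consider a chain with rewards in $\{0\}\cup[1,R]$. Let $X\ge1$, $e\in(0,1]$, $\theta>0$, and $x\in[0,X]^S$ with $Tx\le x+\theta$. Suppose one of the following holds:

- (a) $\Gamma$ is proportional and $3K^2X\psi(\theta)\le e$.
- (b) $\theta\le\delta_n$, where $\delta_0,\dots,\delta_n>0$ satisfy $\delta_0=e/(12nX^3)$ and $\psi(\delta_{i+1})\le\delta_i^3$.

Then there is $y$ with $x\le y\le x+e$ and $Ty\le y$.

*Proof Sketch – Full Proof in App. B.* In case (a), we round $x$ to be constant on MECs. The remaining violation of the Bellman inequality is a small multiple of the probability of leaving the MEC, and a potential that counts exits absorbs it. In case (b), we round $x$ on clusters of nearby values and apply a strictly concave function. Its curvature absorbs the violation. ∎

**Lemma 4 (Maximizing Agents – Proof in App. B).** For every $\Gamma$ and a maximizing agent,
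$$\|V-L_k\|\le nRK^2\,\|L_{k+1}-L_k\|.$$

*Proof of the upper bounds in Theorems 1 and 2.* Put $X=RK$. For a minimizing agent, fix actions that are greedy for $x=L_k$ and apply Lemma 3 to the resulting chain. Its conclusion gives $Ty\le y$ in the RMDP as well, so $V\le y\le L_k+e$. Together with Lemma 4, a residual of at most $\theta(e)$ therefore implies an error of at most $e$, where
$$\theta(e)=\begin{cases}2^{-O(n)}e&\text{if $\Gamma$ is scalable},\\ 2^{-O(n)}e^{1+\kappa}&\text{if $\Gamma$ is proportional and }\varphi(\eta)=O(\eta^{1/\kappa}),\\ (2^{-O(n)}e)^{D^n}&\text{if $\Gamma$ is semialgebraic.}\end{cases}\tag{1}$$
In the first case we use $\psi(\theta)=O(\theta)$. In the second, $\eta=\theta^{\kappa/(1+\kappa)}$ gives $\psi(\theta)=O(\theta^{1/(1+\kappa)})$. In the third, $\psi$ is bounded by a power, so there is a constant $D$ with $\psi(\delta^D)\le\delta^3$ for all $\delta\le\frac12$.

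While the error exceeds $e$, each iteration increases $\sum_sL_k(s)$ by more than $\theta(e)$. Reducing the error from $e'$ to $e$ thus takes at most $1+ne'/\theta(e)$ iterations. Hence
$$N_{\rm TR}(n,\varepsilon)\le1+\frac{nX}{\theta(1)}+\sum_{i=1}^{\lceil\log_2(1/\varepsilon)\rceil}\Big(1+\frac{2n\,2^{-i}}{\theta(2^{-i})}\Big).$$
Substituting (1) gives the three bounds. ∎

Implementations often stop when the residual is small. The same argument gives a guarantee for this rule, although its constant is too large for use on big models.

**Corollary 1 (Residual Rule).** If $\Gamma$ is proportional, then for TR,
$$\|V-L_k\|\le2^{O(n)}\,\psi\big(\|L_{k+1}-L_k\|\big).$$
If $\Gamma$ is scalable, the bound is linear in the residual.

*Proof.* Let $\theta$ be the residual. If $\theta=0$, then $L_k=V$. For a maximizing agent, use Lemma 4. For a minimizing agent, put $X=RK$ and $e=3K^2X\psi(\theta)$. The error is at most $e$ if $e\le1$, and at most $X\le Xe$ otherwise. ∎

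## 5 Slow Instances

The first construction shows that the exit modulus is visible in the error of VI.

**Lemma 5 (Rare Exits).** If $n\ge d+3$ and $\varphi(\eta)>0$, then
$$N_{\rm TR}(n,\varepsilon)+1\ \ge\ \frac{2^{n-d-3}}{\eta}\,\ln\frac{\varphi(\eta)}\varepsilon.$$

*Proof.* Let $U,I,w$ attain $\varphi(\eta)$, and put $m=n-d-2$. Build the following chain.

- For $i\le m$, state $s_i$ tosses a coin to move to $s_{i+1}$ or $s_1$.
- State $s_{m+1}$ has shape $U$. Coordinates outside $I$ lead to $s_1$.
- Coordinate $j\in I$ leads to a state that pays $1+w_j$ and moves to an absorbing sink.

All other rewards are $0$. Every $s_i$ has value $v=1+\sup_{\mu\in E}\mu\cdot w$, because the environment can repeat one distribution until it exits.

Put $F_i=1-\eta2^{i-1-m}$ and $b=F_1$. We claim that $v-L_k(s_i)\ge\varphi(\eta)b^kF_i$ for all $i$ and $k$. This holds for $k=0$. For $i\le m$, we have $F_i\ge\frac12$, so the induction step follows from
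$$\tfrac12(F_1+F_{i+1})=F_i-\eta2^{-m-1}\ge bF_i.$$
At $s_{m+1}$, a distribution $p$ with $t=p(I)$ leaves an error of at least
$$(1-t)\,\varphi(\eta)b^{k+1}+t\,\big(v-1-p(\cdot\mid I)\cdot w\big),$$
where the second term is absent if $t=0$. The last bracket is nonnegative, and it is at least $\varphi(\eta)$ if $t\ge\eta$. Whether $t<\eta$ or $t\ge\eta$, the sum is at least $(1-\eta)\varphi(\eta)b^{k+1}$. This proves the claim, since $F_{m+1}=1-\eta$.

The error at $s_1$ is therefore at least $\varphi(\eta)b^{k+1}$, and $b\ge\exp(-\eta2^{1-m})$. ∎

Now suppose that $U\in\Gamma$ is not proportional, with witnesses $B$ and $J$. Define
$$\chi(z)=\max\{p(B):p\in U,\ p(J)\le z\,p(B)\}.$$
Then $\chi(z)>0$ for all $z>0$. Also $\chi(z)\to0$ as $z\to0$, because a limit of maximizers has $p(J)=0$ and hence $p(B)=0$.

**Lemma 6 (Compounding Risks).** Let $\varepsilon\le\frac14$ and $m=n-2\ge1$. Define $\delta_{m+1}=2\varepsilon$ and $\delta_i=\delta_{i+1}\,\chi(2\delta_{i+1})$. Then both $N_{\rm TR}(n,\varepsilon)$ and $N_{\rm LRA}(n,\varepsilon)$ are at least $\varepsilon/\delta_1$.

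*Proof.* Each of the states $s_1,\dots,s_m$ has shape $U$. From $s_i$, the coordinates in $B$ lead to $s_{i+1}$, those in $J$ lead to an absorbing sink, and the others lead to $s_1$. The goal $s_{m+1}$ pays $1$ and moves to the sink. All other rewards are $0$.

We first show $V(s_1)=1$. Given $\xi>0$, choose $p_m,\dots,p_1\in U$ in this order, with $p_i(B)>0$ and
$$p_i(J)\le\frac\xi m\prod_{j\ge i}p_j(B).$$
In one attempt starting from $s_1$, a fall into the sink is then at most $\xi$ times as likely as reaching the goal. So $V(s_1)\ge1/(1+\xi)$.

Next, put $a=1-2\varepsilon\ge\frac12$. Define $x(s_1)=a$, $x(s_i)=a+\delta_i$ for $2\le i\le m+1$, and $x(\text{sink})=0$. For $i\le m$,
$$Tx(s_i)=a+\max_{p\in U}\big(p(B)\delta_{i+1}-p(J)a\big)\le a+\delta_i,$$
because the bracket is positive only if $p(J)\le2\delta_{i+1}p(B)$. Hence $Tx\le x+\delta_1$, and by induction $L_k\le x+k\delta_1$. The error at $s_1$ is at least $2\varepsilon-k\delta_1$.

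For LRA, make the goal absorbing with reward $1$. Then $g(s_1)=1$, and the $k$-step average reward is at most the $k$-step value of the TR chain. ∎

*Proof of the lower bounds in Theorems 1 and 2.* The coin gives $\varphi(1)=1$, so Lemma 5 with $\eta=1$ proves Theorem 1(1).

In Theorem 1(2), $\varphi$ is positive by Lemma 1. It is also semialgebraic, so $\varphi(\eta)=\Theta(\eta^{1/\kappa})$ for some rational $\kappa>0$. Apply Lemma 5 with an $\eta=O(\varepsilon^\kappa)$ that satisfies $\varphi(\eta)\ge3\varepsilon$.

In Theorem 1(3), there is $\beta>0$ with $\chi(2\delta)\le\delta^\beta$ for all small $\delta$. Lemma 6 then applies with $\delta_1\le(2\varepsilon)^{(1+\beta)^{n-2}}$.

For Theorem 2(1), suppose $\Gamma$ is not scalable. Then Lemma 5 applies to every $\eta$, so $N_{\rm TR}(n,\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$, for every fixed $n\ge d+3$.

For Theorem 2(2), assume the upper bound. Lemma 5 with fixed $n$ and $\varepsilon=\varphi(\eta)/3$ gives $1/\eta=O(\varphi(\eta)^{-\kappa})$ whenever $\eta$ is small and $\varphi(\eta)>0$. This is the required bound on $\varphi$. If $\Gamma$ were not proportional, fix a small $\varepsilon$ with $\chi(4\varepsilon)\le\frac12$. The sequence $\delta_{m+1},\delta_m,\dots$ then tends to $0$, and so do the ratios of its consecutive terms. Lemma 6 gives $N_{\rm TR}(n,\varepsilon)^{1/n}\to\infty$, a contradiction. ∎

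## 6 Common Uncertainty Sets

**Theorem 4 (Scalable Shapes).** The following shapes are scalable:

1. polytopes, including interval sets and $L^1$-, $L^\infty$-, and Wasserstein balls;
2. shapes with constant support;
3. $f$-divergence balls $\{p\in\Delta(\operatorname{supp}q):\sum_{j\in\operatorname{supp}q}q_jf(p_j/q_j)\le\zeta\}$ of any radius $\zeta\ge0$, including Kullback–Leibler and $\chi^2$ balls;
4. $L^p$-balls of any radius around any distribution, intersected with the simplex.

In (3), $f$ is convex, lower semicontinuous, finite on $(0,\infty)$, and satisfies $f(1)=0$.

*Proof.* (1) Write $p$ as a mixture of vertices. Drop the vertices that give $I$ probability $0$, and renormalize. The conditional distribution on $I$ is unchanged. The new probability of $I$ is at least its smallest positive value at a vertex.

(2) The function $p\mapsto p(I)$ either vanishes identically or, by compactness, is bounded away from $0$.

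(3) Subtracting a supporting line at $1$ from $f$ does not change the divergence. So we may assume that each summand is nonincreasing as $p_j$ moves towards $q_j$. Let $\eta$ be the least positive entry of $q$, and suppose $0<t=p(I)<\eta$. Multiply the coordinates in $I$ by $\eta/t$. They remain at most $\eta\le q_j$. The other coordinates exceed $q$ by at least $q(I)-t\ge\eta-t$ in total, so we can remove the added mass from that excess. Every coordinate has moved towards $q$ or stayed fixed, so the result lies in the ball.

(4) By (1), we may take the ball to be $\{\Phi\le\zeta\}$, where $\Phi(p)=\sum_j|p_j-q_j|^b$, $1<b<\infty$, and $\zeta>0$. If no member has $p(I)=0$, use compactness. Otherwise let $x$ be such a member.

If $\Phi(x)<\zeta$, then for small $\eta$ the ball contains $(1-\eta)x+\eta\mu$ for all $\mu\in\Delta(I)$. If $\Phi(x)=\zeta$, then $x\ne q$, so $x_j>q_j$ for some $j$, and this $j$ lies outside $I$. Moving mass from $j$ to any $\mu\in\Delta(I)$ has directional derivative at most $-b(x_j-q_j)^{b-1}<0$. Since $\Phi$ is continuously differentiable, one step size works for all $\mu$. ∎

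The restriction to the support of $q$ in (3) is essential. Write $\operatorname{tow}(1)=2$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$.

**Theorem 5 (Three Critical Balls).** Let $U$ be the divergence ball around $q=(\frac12,\frac12,0)$ whose radius is the divergence of $(1,0,0)$ from $q$. Let $\Gamma$ consist of $U$ and the coin.

1. For the triangular discrimination $\sum_j(p_j-q_j)^2/(p_j+q_j)$, we have $N_{\rm TR}(n,\varepsilon)=2^{\Theta(n)}/\varepsilon$.
2. For the Hellinger distance, both $N_{\rm TR}(n,\varepsilon)$ and $N_{\rm LRA}(n,\varepsilon)$ are $(1/\varepsilon)^{2^{\Theta(n)}}$.
3. For the Jensen–Shannon divergence, there is a fixed $\varepsilon>0$ for which both are at least $\operatorname{tow}(n-1)$ for all $n\ge3$.

*Proof.* Expanding the divergences gives $U=\{p:G(p_1)+G(p_2)\ge G(1)\}$, where $G(0)=0$ and $G(u)$ is, respectively,
$$\frac u{1+2u},\qquad\sqrt u,\qquad u\ln\Big(1+\frac1{2u}\Big)+\frac12\ln(1+2u).$$

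(1) The constraint simplifies to $p_3\le8p_1p_2$. Proportionality is automatic when $B$ is empty or $p(J)$ never vanishes. The remaining cases are $B=\{3\}$ with $J=\{1\}$ or $J=\{2\}$, and there $p_3\le8p(J)$.

For $I=\{2,3\}$, the ratios $p_3/p_2$ available with $p(I)\ge\eta$ form the interval $[0,8(1-\eta)]$. The case $I=\{1,3\}$ is symmetric. For all other $I$, we have $E=E_\eta$ for small $\eta$. So $\varphi(\eta)=\Theta(\eta)$, and Theorem 1(2) applies.

(2) In the last two cases, $G$ is concave and increasing, $G'(1)>\frac25$, $G'(\frac12)<1$, and $G(u)/u\to\infty$ as $u\to0$. Every $p\in U$ therefore satisfies
$$\tfrac25p_3\le G(1)-G(p_1)\le G(p_2).\tag{2}$$
So $p_2=0$ implies $p_3=0$. On the other hand, $(1-G(u),\,u,\,G(u)-u)\in U$ for small $u$, and $p_2/p_3\to0$ along this curve. Hence $U$ is not proportional, with $B=\{3\}$ and $J=\{2\}$. The Hellinger ball is semialgebraic, so Theorems 1 and 3 apply.

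(3) Let $b=\chi(z)$ with $z\le1$. By (2),
$$\tfrac25b\le G(zb)\le zb\Big(1+\ln\Big(1+\frac1{2zb}\Big)\Big).$$
It follows that $\chi(z)\le\exp(-1/(3z))$ for all small $z$. In Lemma 6, put $a_i=1/(6\delta_i)$. For small $\varepsilon$ we have $a_{m+1}\ge3$ and $a_i\ge\exp(a_{i+1})$, so $a_2\ge\operatorname{tow}(m)$. Finally,
$$\frac\varepsilon{\delta_1}\ge\frac{\delta_2}{2\delta_1}\ge\tfrac12\exp(a_2)\ge2^{a_2}\ge\operatorname{tow}(n-1).\qquad∎$$

**Beyond Value Iteration.** The Jensen–Shannon chain also obstructs two other approaches. If its value under discount factor $1-\lambda$ is at least $1-\varepsilon/2$, then
$$L_k(s_1)\ge1-\varepsilon/2-(1-\lambda)^k.$$
If a memoryless environment policy achieves $1-\varepsilon/2$ and all its positive probabilities are at least $\eta$, then
$$L_{nk}(s_1)\ge1-\varepsilon/2-(1-\eta^n)^k.$$
Hence $1/\lambda$ and $1/\eta$ must be non-elementary in $n$. Neither number can be written with elementarily many bits, even in floating-point notation. For finite concurrent games, by contrast, a discount with a polynomial-length exponent suffices (Asadi et al. 2026, Lem. 2.1).

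## 7 Conclusion

For a fixed finite family of shapes, scalability is exactly the condition under which robust VI for total reward is as fast in the worst case as VI on finite games. It covers both polytopes and constant support. For semialgebraic families there are only two other behaviours, and proportionality separates them. It remains open whether a similar classification holds for $s$-rectangular uncertainty, where the agent may need to randomize.

## References

- Asadi, A.; and Chatterjee, K. 2026. The Computational Complexity of Concurrent Stochastic Games: Exact Value and Approximation. arXiv:2611.30447.
- Asadi, A.; Chatterjee, K.; Ibsen-Jensen, R.; and Totzke, P. 2026. Approximating the Values of Concurrent Stochastic Games in Polynomial Time. arXiv:2612.28612.
- Bather, J. 1973. Optimal Decision Procedures for Finite Markov Chains. Part II: Communicating Systems. *Adv. Appl. Probab.* 5.
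- Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.
- Chatterjee, K.; and Henzinger, T. A. 2008. Value Iteration. In *25 Years of Model Checking*.
- de Alfaro, L.; Henzinger, T. A.; and Kupferman, O. 2007. Concurrent Reachability Games. *Theor. Comput. Sci.* 386.
- Grand-Clément, J.; Petrik, M.; and Vieille, N. 2023. Beyond Discounted Returns: Robust Markov Decision Processes with Average and Blackwell Optimality. arXiv:2312.03618.
- Haddad, S.; and Monmege, B. 2018. Interval Iteration Algorithm for MDPs and IMDPs. *Theor. Comput. Sci.* 735.
- Hansen, K. A.; Ibsen-Jensen, R.; and Miltersen, P. B. 2014. The Complexity of Solving Reachability Games Using Value and Strategy Iteration. *Theory Comput. Syst.* 55.
- Hansen, K. A.; Koucký, M.; and Miltersen, P. B. 2009. Winning Concurrent Reachability Games Requires Doubly-Exponential Patience. In *LICS*.
- Heck, L.; Phalakarn, K.; Tsai, Y. C.; Akshay, S.; and Junges, S. 2026. Solving Undiscounted Robust MDPs with General Uncertainty Sets. arXiv:2612.07599.
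- Iyengar, G. N. 2005. Robust Dynamic Programming. *Math. Oper. Res.* 30.
- Křetínský, J.; Meggendorfer, T.; and Weininger, M. 2023. Stopping Criteria for Value Iteration on Stochastic Games with Quantitative Objectives. In *LICS*.
- Liggett, T. M.; and Lippman, S. A. 1969. Stochastic Games with Perfect Information and Time Average Payoff. *SIAM Rev.* 11.
- Meggendorfer, T.; Weininger, M.; and Wienhöft, P. 2025. Solving Robust Markov Decision Processes: Generic, Reliable, Efficient. In *AAAI*. arXiv:2412.10185.
- Nilim, A.; and El Ghaoui, L. 2005. Robust Control of Markov Decision Processes with Uncertain Transition Matrices. *Oper. Res.* 53.
- Wang, Y.; and Atia, G. 2026. Vector Bellman Theory for Multichain Robust Average-Reward Markov Decision Processes. arXiv:2609.28792.
- Ziliotto, B. 2016. A Tauberian Theorem for Nonexpansive Operators and Applications to Zero-Sum Stochastic Games. *Math. Oper. Res.* 41.

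## Appendix A: Basic Estimates

Proportionality and the bound given by $\varphi$ pass from shapes to uncertainty sets by taking preimages of sets of states.

**Lemma 7 (Paths).** Let $s_0,\dots,s_j\in C$ with $j<n$, where $s_0$ minimizes $x$ on $C$, and let $\theta\ge0$. Suppose that for each $i<j$, some $p\in\Delta(C)$ satisfies $p(s_{i+1})\ge c$ and $p\cdot x\le x(s_i)+\theta$. Then $x(s_j)-x(s_0)+\theta\le K\theta$.

In particular, let $C$ be an EC of a chain with $r\ge0$, and suppose $r(s)+p\cdot x\le x(s)+\theta$ for all $s\in C$ and $p\in\mathcal P_C(s)$. Then $x$ varies by at most $K\theta$ on $C$, and $r\le K\theta$ on $C$.

*Proof.* Put $a_i=x(s_i)-x(s_0)+\theta\ge\theta$. Then $c(a_{i+1}-\theta)\le p\cdot x-x(s_0)\le a_i$, so $a_{i+1}\le2a_i/c$. In an EC, (C2) provides such a path to every state $s$, and $r(s)\le x(s)-x(s_0)+\theta$. ∎

**Lemma 8 (Ranking).** Given levels $\ell:S\to\{0,\dots,n-1\}$, define $\rho=K(1-(c/2)^\ell)\in[0,K]^S$. Fix a state $s$. Let $J$ be the set of states of lower level, and let $I$ contain all states of level different from $\ell(s)$. Every distribution $p$ with $p(J)\ge c\,p(I)$ satisfies
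$$p\cdot\rho+p(I)\le\rho(s).$$

*Proof.* For $u=(c/2)^\ell$,
$$p\cdot u-u(s)\ge u(s)\big(\tfrac2c\,p(J)-p(I)\big)\ge u(s)\,p(I)\ge p(I)/K.\qquad∎$$

In a chain, let $I(s)=S\setminus C$ if $s$ lies in the MEC $C$, and let $I(s)=S$ if $s$ lies in no MEC. The *blocks* are the MECs and the remaining single states.

**Lemma 9 (Counting Exits).** If $\Gamma$ is proportional, every chain has a vector $\rho\in[0,K]^S$ with $p\cdot\rho+p(I(s))\le\rho(s)$ for all $s$ and all $p\in\mathcal P(s)$.

*Proof.* We assign the levels $0,1,\dots$ to the blocks one at a time. Let $Z\ne S$ be the union of the blocks assigned so far. By Lemma 8, it suffices to find an unassigned block all of whose states $s$ satisfy $p(Z)\ge c\,p(I(s))$ for all $p\in\mathcal P(s)$.

Suppose there is none. By (C1), every unassigned block $M$ has a state $s$ at which the infimum of $p(Z)/p(I(s))$ is $0$. Apply proportionality with $J=Z$ and $B=I(s)\setminus Z$. It yields $p_M\in\mathcal P(s)$ with $p_M(Z)=0<p_M(I(s))$.

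Draw an edge from $M$ to $M'$ if $p_M(M')>0$, and take a bottom strongly connected component of this graph on the unassigned blocks. Its union is an EC. Every EC lies in a MEC, so the component is a single MEC $M$. Then $p_M(M)=1$, which contradicts $p_M(I(s))>0$. ∎

**Lemma 10 (Scaling).** Let $\mathcal P$ be an uncertainty set over $\Gamma$, let $X\ge1$, and let $x\in[0,X]^S$ be equal to a constant $a\ge0$ outside $I$. If $\theta>0$ and $p\cdot x\le a+\theta$ for all $p\in\mathcal P$, then
$$p\cdot x\le a+X\psi(\theta)\,p(I)\qquad\text{for all }p\in\mathcal P.$$

*Proof.* The case $p(I)=0$ is trivial. Otherwise $p\cdot x-a=p(I)\big(p(\cdot\mid I)\cdot x-a\big)$. If $p(I)\ge\eta$, the bracket is at most $\theta/\eta$. By the definition of $\varphi$, applied to $w=x/X$, it is at most $\theta/\eta+X\varphi(\eta)$ for every $p$. Take the infimum over $\eta$. ∎

## Appendix B: Details for Section 4

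### Proof of Lemma 2

Let $\ell(s)$ be the rank of $V(s)$ among the distinct entries of $V$, starting from $0$. Let $\rho$ be as in Lemma 8, and let $J(s)$ be the set of states of value less than $V(s)$. We show $T(R\rho)\le R\rho$, which gives $V\le RK$.

**Minimizing agent.** Fix an action $a$ that is greedy for $V$ at $s$. Let $I=S$ if $r(s,a)>0$, and otherwise let $I$ be the set of states of value different from $V(s)$. Let $\xi>0$ be a lower bound on the gaps between distinct values. Every $p\in\mathcal P(s,a)$ satisfies $r(s,a)+p\cdot V\le V(s)$, and hence
$$r(s,a)+\xi\,p(\{V>V(s)\})\le\|V\|\,p(J(s)).$$
So $p(J(s))/p(I)$ is bounded away from $0$. By (C1), it is at least $c$. Lemma 8 applies, and $r(s,a)\le R\,p(I)$.

**Maximizing agent.** For each action $a$, some $p\in\mathcal P(s,a)$ satisfies $r(s,a)+p\cdot V\le V(s)$. By (C2), there is $p'\in\mathcal P(s,a)$ with the same support whose positive entries are at least $c$. If this support meets $J(s)$, Lemma 8 with $I=S$ gives $p'\cdot\rho+1\le\rho(s)$. Otherwise $r(s,a)=0$ and $V=V(s)$ on the support, so $p'\cdot\rho=\rho(s)$. ∎

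### Proof of Lemma 3

**Case (a).** The hypothesis implies $K\theta<1$. By Lemma 7, all rewards in MECs are therefore $0$. Let $\bar x(s)$ be the maximum of $x$ on the block of $s$. Lemma 7 gives $x\le\bar x\le x+K\theta$, so $T\bar x\le\bar x+2K\theta$.

Put $\delta=X\psi(2K\theta)$. For all $s$ and $p\in\mathcal P(s)$,
$$r(s)+p\cdot\bar x\le\bar x(s)+\delta\,p(I(s)).$$
In a MEC this is Lemma 10. Elsewhere it holds because $p(I(s))=1$ and $\delta\ge2K\theta$.

With $\rho$ from Lemma 9, the vector $y=\bar x+\delta\rho$ thus satisfies $Ty\le y$. Moreover,
$$0\le y-x\le K\theta+K\delta\le3K^2X\psi(\theta)\le e.$$

**Case (b).** The $\delta_i$ decrease, since $\delta_{i+1}\le\psi(\delta_{i+1})\le\delta_i^3$. Sort the entries of $x$. There are at most $n-1$ gaps between consecutive entries, so for some $i<n$ no gap lies in $(\delta_{i+1},\delta_i]$.

Form clusters by joining entries across gaps of size at most $\delta_{i+1}$, and let $\bar x$ be the maximum of $x$ on each cluster. Distinct entries of $\bar x$ differ by more than $\delta_i$, and
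$$x\le\bar x\le x+(n-1)\delta_{i+1},\qquad T\bar x\le\bar x+n\delta_{i+1}.$$

We create slack by a nonlinear transformation of the values. Asadi and Chatterjee (2026) and Asadi et al. (2026) use a related transformation for rounding. Put $\nu=e/(3X)$ and
$$f(u)=(1+2\nu)u-\frac{\nu u^2}{2X}.$$
On $[0,X]$ we have $1+\nu\le f'\le2$ and $u\le f(u)\le u+2\nu X$. Let $y=f(\bar x)$. Since $\delta_0=\nu/(4nX^2)$, we get $x\le y\le x+3\nu X=x+e$.

Fix $s$ and $p\in\mathcal P(s)$, and let $I=\{s':\bar x(s')\ne\bar x(s)\}$. Expanding $f$ around $\bar x(s)$ gives
$$p\cdot y-y(s)\le f'(\bar x(s))\big(p\cdot\bar x-\bar x(s)\big)-\frac{\nu\delta_i^2}{2X}\,p(I).\tag{3}$$
If $r(s)=0$, Lemma 10 bounds the first term by
$$2X\psi(n\delta_{i+1})\,p(I)\le2nX\delta_0\delta_i^2\,p(I)=\frac{\nu\delta_i^2}{2X}\,p(I),$$
so the right side of (3) is at most $0$. If $r(s)\ge1$, the first term is at most $2n\delta_{i+1}-(1+\nu)r(s)\le-r(s)$. Hence $Ty\le y$. ∎

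### Proof of Lemma 4

Let $S_+=\{s:V(s)>0\}$, which we may assume to be nonempty. Call an action *conserving* if it attains the maximum in $TV(s)=V(s)$.

We claim that for every $Z\subsetneq S_+$, some state in $S_+\setminus Z$ has a conserving action with positive reward or with $\min_pp(Z)>0$. The proof is a standard maximality argument, also used by Heck et al. (2026). Suppose the claim fails, and let $C\subseteq S_+$ be the set of states of largest value in $S\setminus Z$. Every conserving action at $s\in C$ has reward $0$ and admits a distribution $p$ with $p(Z)=0$. Since $p\cdot V\ge V(s)$, this $p$ is supported on $C$. The other actions have positive slack. So for small $\xi>0$, the vector $V'=V-\xi\mathbf 1_C$ is nonnegative and satisfies $TV'\le V'$. This contradicts the minimality of $V$.

Starting from $Z=\emptyset$, the claim orders $S_+$ and selects a conserving action at each of its states. That action either pays at least $1$ or, by (C1), moves to an earlier state with probability at least $c$. Choose any conserving actions at the other states. Let $T_\pi\le T$ be the Bellman operator of this policy. It is monotone and concave, and it fixes $V$. Induction along the order gives $T_\pi^n0\ge c^n$ on $S_+$.

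Let $\alpha\in[0,1]$ be maximal with $L_k\ge\alpha V$, and choose $s\in S_+$ where equality holds. By concavity,
$$L_{k+n}(s)\ge T_\pi^n(\alpha V)(s)\ge\alpha V(s)+(1-\alpha)c^n=L_k(s)+(1-\alpha)c^n.$$
Residuals are nonincreasing, so $1-\alpha\le nK\|L_{k+1}-L_k\|$. Finally, $\|V-L_k\|\le(1-\alpha)RK$ by Lemma 2. ∎

## Appendix C: Long-Run Average Reward

In this appendix, $\Gamma$ is semialgebraic. Replacing $r$ by $1-r$ and reversing the optimization direction turns $L_k$ into $k-L_k$. We may therefore assume that the agent minimizes.

Consider auxiliary rewards $u(s,a)\in[-2,2]$. A memoryless deterministic policy $\pi$ is *safe for $u$* if, for every choice of $p_s\in\mathcal P(s,\pi(s))$, every recurrent class of the resulting Markov chain has mean reward at most $0$. We first show that a safe policy has an approximate certificate of bounded size. We then show that the environment has a bounded certificate if no policy is safe.

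Let $\omega(t)$ be the largest $L^1$-distance from $p$ to $U\cap\Delta(F)$, taken over all $U\in\Gamma$, all $F$ for which this intersection is nonempty, and all $p\in U$ with $p(F)\ge1-t$. The function $\omega$ is nondecreasing and at most $2$. By compactness it tends to $0$ at $0$, so $\omega(t)=O(t^\beta)$ for some $\beta>0$. The same distance bound holds for uncertainty sets over $\Gamma$.

**Lemma 11 (Safe Policies).** Let $\pi$ be safe for $u$, and let $e\in(0,1]$. There is $h\in[0,\Lambda(e)]^S$ with
$$u(s,\pi(s))+p\cdot h\le h(s)+e\qquad\text{for all }s\text{ and }p\in\mathcal P(s,\pi(s)).$$
Here $\Lambda(e)=2^{O(n)}e^{-O(1)}$ if $\Gamma$ is proportional, and $\Lambda(e)=(2/e)^{2^{O(n)}}$ in general.

*Proof.* We work in the chain defined by $\pi$.

**Proportional case.** On a MEC $C$, we solve the optimality equation for communicating systems (Bather 1973) with an explicit bound. For $\lambda\in(0,1)$, let $W$ be the solution of
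$$W(s)=u(s)+(1-\lambda)\max_{p\in\mathcal P_C(s)}p\cdot W\qquad(s\in C).$$
Put $h=(1-\lambda)W$. Then
$$u(s)+\max_pp\cdot h=h(s)+\lambda W(s),\qquad|\lambda W|\le2.\tag{4}$$
By Lemma 7 with zero rewards and $\theta=4$, the vector $h$ varies by at most $4K$. Along a subsequence $\lambda\to0$, the vector $h-\min h$ converges to some $h^*\in[0,4K]^C$, and $\lambda W$ converges to a constant $\gamma$. In the limit, $u+\max_pp\cdot h^*=h^*+\gamma$. The maximizers define a Markov chain on $C$ whose recurrent classes have mean $\gamma$. Safety gives $\gamma\le0$.

Do this for every MEC, and put $h^*=0$ elsewhere. Choose $t_0\in(0,1]$ with $4K\omega(t_0)\le e$ and $1/t_0=(K/e)^{O(1)}$. Let $s$ lie in a MEC $C$, let $p\in\mathcal P(s)$, and put $t=p(I(s))$. Comparing $p$ with a nearest member of $\mathcal P_C(s)$ gives
$$u(s)+p\cdot h^*-h^*(s)\le4K\omega(t)\le e+8Kt/t_0.$$
Outside MECs we have $t=1$, and the left side is at most $2+4K\le8K/t_0$. So $h^*+(8K/t_0)\rho$ has the required properties, where $\rho$ comes from Lemma 9.

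**General case.** Choose a constant $D>1$ such that $3M^{1-D}<c$ and $M\omega(3M^{1-D})\le1/M$ for all $M\ge2$. Put $M_0=2/e$, $M_{i+1}=M_i^D$, and $\lambda=e/(4M_n)$. Define $W$ and $h$ as above, now on all of $S$, so that (4) holds. The vector $h$ varies by at most $4/\lambda$. It therefore suffices to show $\lambda\max W\le e$ and then subtract $\min h$.

For some $i<n$, no difference $\max h-h(s)$ lies in $(M_i,M_{i+1}]$. Let $C$ be the set of states where this difference is at most $M_i$. For $s\in C$, a maximizer $p$ in (4) satisfies $p\cdot h\ge h(s)-4\ge\max h-3M_i$. Hence
$$p(S\setminus C)\le t:=3M_i/M_{i+1}<c.$$
By (C1) and compactness, $\mathcal P_C(s)$ is nonempty. So it contains some $p'$ within $L^1$-distance $\omega(t)$ of $p$.

The vector $\tilde h=\max(h,\max h-M_i)$ dominates $h$, agrees with it on $C$, and varies by at most $M_i$. Thus
$$p'\cdot h=p'\cdot\tilde h\ge p\cdot h-M_i\omega(t)\ge p\cdot h-e/2.$$
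By (4), the distributions $p'$ produce a recurrent class in $C$ whose mean is at least
$$\lambda\min_CW-e/2\ \ge\ \lambda\max W-2\lambda M_i-e/2\ \ge\ \lambda\max W-e.$$
By safety, this mean is at most $0$. ∎

**Lemma 12 (No Safe Policy).** If no policy is safe for $u$, there are a nonempty $C\subseteq S$ and $h\in[0,2K]^C$ with the following property. For every $s\in C$ and every action $a$, some $p\in\mathcal P(s,a)\cap\Delta(C)$ satisfies $u(s,a)+p\cdot h\ge h(s)$.

*Proof.* For each of the finitely many memoryless deterministic policies, choose a Markov chain witnessing that it is not safe. Restrict the environment to the distributions used in these witnesses, as in the proof of Grand-Clément, Petrik, and Vieille (2023, Thm. 3.4). The result is a finite turn-based game with mean payoff $u$. In such a game, both players have memoryless deterministic policies that are optimal from all states (Liggett and Lippman 1969).

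The agent's optimal policy is not safe, so the largest value $\gamma$ is positive. Let $C$ be the set of states of value $\gamma$, and let $\tau$ be the environment's optimal policy. For $s\in C$, every $\tau(s,a)$ is supported on $C$. Under $\tau$ and any memoryless agent policy, every recurrent class in $C$ has mean at least $\gamma$.

For $\lambda\in(0,1)$, let $W$ be the unique solution on $C$ of
$$W(s)=\min\Big\{0,\ \min_a\Big(u(s,a)+(1-\lambda)\max_{p\in\mathcal P(s,a)\cap\Delta(C)}p\cdot W\Big)\Big\}.$$
Let $Z=\{s:W(s)=0\}$, and let $\pi$ choose minimizing actions. Since $W\le0$,
$$W(s)\ge u(s,\pi(s))+p\cdot W\qquad\text{for }s\in C\setminus Z,\ p\in\mathcal P(s,\pi(s))\cap\Delta(C).\tag{5}$$
These distributions provide a path from a minimizer of $W$ to $Z$. Otherwise $C\setminus Z$ would contain a recurrent class of $(\pi,\tau)$, and averaging (5) over it would give a mean of at most $0$.

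Apply (C2) and Lemma 7 with $\theta=2$ to a shortest such path. This gives $W\ge-2K$. Take for $h$ any limit point of $W+2K$ as $\lambda\to0$. ∎

### Proof of Theorem 3

**Upper bounds.** Let $e=\varepsilon/5\le\frac15$. Let $\theta\le e$ satisfy the hypothesis of Lemma 3 for $X=1$, with the size given by (1). Put $m=\lceil(2K+1)/\theta\rceil$ and
$$x(s)=\inf_{j\ge m}\frac{L_j(s)+m}{j}.$$
Then $0\le x\le g\le1$, and
$$L_j\ge jx-m\qquad\text{for all }j\ge0.\tag{6}$$
Write $Q(s,a)=\max_{p\in\mathcal P(s,a)}p\cdot x$. Call $a$ *good* at $s$ if $Q(s,a)\le x(s)+\theta$.

*Step 1: Every state has a good action.* Applying $T$ to (6) gives $L_j(s)+m\ge(j-1)\min_aQ(s,a)$. Dividing by $j\ge m$ yields $x(s)\ge\min_aQ(s,a)-1/m$.

*Step 2: Some policy of good actions is safe for $r-x-2\theta$.* Suppose not, and apply Lemma 12 to the RMDP restricted to good actions. We obtain $C$ and $h$. We now compare staying in $C$ with leaving it, in the spirit of Křetínský, Meggendorfer, and Weininger (2023).

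Let $s_0$ minimize $x$ on $C$. Choose $\gamma\in(x(s_0)+\theta,\,x(s_0)+2\theta]$ such that $\gamma\le Q(s,a)$ for all $s\in C$ and all actions $a$ that are not good. We claim that on $C$,
$$L_j\ge j\gamma+h-b,\qquad\text{where }b=m+2K+1.$$
This holds for $j=0$. For a good action, Lemma 12 supplies $p\in\mathcal P(s,a)\cap\Delta(C)$ with
$$r(s,a)+p\cdot L_j\ge j\gamma-b+h(s)+x(s)+2\theta\ge(j+1)\gamma+h(s)-b.$$
For any other action, (6) and $\gamma\le Q(s,a)\le1$ give
$$r(s,a)+\max_pp\cdot L_j\ge j\gamma-m\ge(j+1)\gamma+h(s)-b.$$
This proves the claim. It implies $x(s_0)\ge\gamma-(2K+1)/m\ge\gamma-\theta>x(s_0)$, a contradiction.

*Step 3: Two-sided bounds.* Let $\pi$ be the policy from Step 2. Apply Lemma 3 to $x$ in the chain of $\pi$ with zero rewards, and add $2\theta$ to the result. We obtain $y$ with
$$x+2\theta\le y\le x+3e,\qquad p\cdot y\le y(s)\quad\text{for all }p\in\mathcal P(s,\pi(s)).$$
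In particular, $\pi$ is safe for the rewards $r-y\in[-2,2]$.

For any $e'\in(0,1]$, take $h$ from Lemma 11. Induction on $k$ gives
$$L_k\le k(y+e')+h\le k(y+e')+\Lambda(e').$$
Dividing by $k$, letting $k\to\infty$, and then letting $e'\to0$ shows $g\le y\le x+3e$. Combining this with (6), with $x\le g$, and with the case $e'=e$, we get
$$g-3e-\frac mk\ \le\ \frac{L_k}k\ \le\ g+4e+\frac{\Lambda(e)}k.$$
The error is therefore at most $\varepsilon$ for all $k\ge\max(m,\Lambda(e))/e$. Equation (1) and Lemma 11 give both upper bounds.

**Lower bounds.** If $\Gamma$ is not proportional, use Lemma 6 as in the proof of Theorem 1(3).

For the proportional case, take the coin states $s_1,\dots,s_m$ of Lemma 5 with $m=n-1$, and make $s_{m+1}$ absorbing with reward $1$. The value is $1$. The probability of reaching $s_{m+1}$ from $s_1$ within $j$ steps is at most $j2^{-m}$. Hence $k-L_k(s_1)\ge\frac12\min(k,2^m)$, and precision $\varepsilon<\frac12$ requires $k\ge2^{m-1}/\varepsilon$. ∎
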